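# A short convergence proof for distributed dual decomposition over time-varying networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the distributed dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini for separable convex programs with a coupling inequality constraint. Their convergence result assumes compact local constraint sets, Slater's condition, and step sizes that are square-summable but not summable. The weights are doubly stochastic, with diagonal and nonzero entries bounded away from zero, and the network is strongly connected through links that recur within a bounded time. The result states that all local multipliers converge to one optimal dual solution, and that the averaged primal iterates approach the optimal primal set. We give a short proof of both statements under these assumptions. Averaging and the dual update are treated as a single proximal step, whose own dissipation pays for the disagreement among the agents. No separate convergence theory for consensus is then needed, and both statements follow from one inequality. The only non-elementary fact we quote is the existence of a Lagrange multiplier.**

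## I. INTRODUCTION

Many decision problems in energy and communication networks involve agents that have private costs and constraints but draw on shared resources. Dual decomposition assigns prices to these resources, so that each agent can optimize on its own. In its classical form, it needs a central unit to update the prices.

Falsone, Margellos, Garatti and Prandini [1], [2] removed this unit by letting each agent keep its own price vector and average it with those of its current neighbors. Under convexity, compactness, Slater, step-size and connectivity conditions, recalled in Section II-B, they showed that the prices converge to a common dual optimizer and that a running average of the local decisions approaches the set of primal optimizers.

The proof sketched in [1] tracks the network average of the prices and a sequence of consensus errors, and concludes with a deterministic supermartingale theorem. In the journal version [2], dual convergence is instead deduced from the analysis of the projected subgradient method in [3]. Primal convergence is then obtained from an error estimate imported from [4], further summability results, and an adaptation of [5]. Both [3] and [4] rest on the geometric convergence of products of the weight matrices [6], which must be combined with an estimate of the accumulated perturbations. Recent analyses of projected subgradient methods, such as [7] for a fixed graph, likewise prove a consensus estimate first and then insert it into a descent inequality.

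In this paper we show that the first of these two stages can be dropped. The descent inequality already contains a term that controls the disagreement, but the proofs in [2]–[4] discard it when they apply Jensen's inequality to the averaging step. Our contributions, under the assumptions of [1], [2], are the following. 1) We derive one inequality that accounts for consensus, dual optimality and primal optimality together. Connectivity enters it only through the triangle inequality. 2) We deduce both convergence theorems from it, without matrix products, contraction estimates, the network average or a supermartingale theorem. 3) We observe that the step sizes need not be monotone, and that primal convergence needs only feasibility in place of Slater's condition.

The ingredients have precedents. Closest in spirit are [8] and [9], where the exact decrease of a quadratic function under averaging is used to obtain rates for consensus and constrained consensus. Averaging is written as the minimization of a weighted sum of distances in [10], and the three-point inequality is classical [11]. Absorbing error terms by Young's inequality is already done in [2], [4]. Our closing arguments are the usual ones for quasi-Fejér sequences [12] and for ergodic primal recovery and gap bounds [5], [13], [14]. What we add is the direct use of the dissipation along communication links to cancel the disagreement term in the optimization estimate. We are not aware of an earlier proof of these theorems that proceeds in this way.

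Section II recalls the algorithm and its assumptions, states the two theorems, and proves them. Section III illustrates the key term on a small example, and Section IV concludes.

## II. DISTRIBUTED CONSTRAINED OPTIMIZATION

### A. Problem statement and algorithm

A network of $m$ agents is to solve

$$
\mathcal P:\quad \min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad g(x)=\sum_{i=1}^m g_i(x_i)\le 0,
$$

where $X=X_1\times\dots\times X_m$, $X_i\subseteq\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^p$. Vector inequalities are componentwise and $\|\cdot\|$ is the Euclidean norm. For $\lambda\in\mathbb R^p_+$, set

$$
L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda),
$$

and let $L=\sum_i L_i$ and $\varphi=\sum_i\varphi_i$. The dual problem is to maximize $\varphi$ over $\mathbb R^p_+$. We write $f^*$ and $X^*$ for the primal optimal value and solution set, and $\varphi^*$ and $\Lambda^*$ for their dual counterparts.

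**Algorithm 1** ([1]). Agent $i$ starts from any $\lambda_i(0)\in\mathbb R^p_+$ and computes, for $k=0,1,\dots$,

$$
\ell_i(k)=\sum_{j=1}^m a^i_j(k)\lambda_j(k), \tag{1}
$$

$$
x_i(k+1)\in\arg\min_{x_i\in X_i}L_i(x_i,\ell_i(k)), \tag{2}
$$

$$
\lambda_i(k+1)=\arg\max_{\mu\ge0}\Big\{g_i(x_i(k+1))^\top\mu-\frac{\|\mu-\ell_i(k)\|^2}{2c(k)}\Big\}, \tag{3}
$$

$$
\hat x_i(k+1)=\frac{\sum_{r=0}^k c(r)\,x_i(r+1)}{\sum_{r=0}^k c(r)}. \tag{4}
$$

Here $a^i_j(k)$ are communication weights and $c(k)$ are step sizes. The stacked primal vectors are denoted by $x(k)$ and $\hat x(k)$.

### B. Structural and communication assumptions

The following are the assumptions of [1]. We take the third in the slightly weaker form used in [2].

**Assumption 1.** [Convexity] All the sets $X_i$, the functions $f_i$ and the components of the $g_i$ are convex.

**Assumption 2.** [Compactness] All the sets $X_i$ are compact.

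Finite convex functions are continuous, so there is $G$ such that $\|g_i(x_i)\|\le G$ for all $i$ and all $x_i\in X_i$. Each $\varphi_i$ is thus a minimum of $G$-Lipschitz functions of $\lambda$, and is itself $G$-Lipschitz.

**Assumption 3.** [Constraint qualification] Some $\tilde x$ in the relative interior of $X$ satisfies $g(\tilde x)\le0$, with strict inequality in every component of $g$ that is not affine.

A convex program with finite optimal value that satisfies this condition has a Lagrange multiplier [15, Theorem 28.2]. Thus Assumptions 1–3 give $\Lambda^*\neq\emptyset$. We also use weak duality: evaluating $L(\cdot,\lambda)$ at a point of $X^*$ shows that $\varphi(\lambda)\le f^*$ for every $\lambda\ge0$.

**Assumption 4.** [Step sizes] The $c(k)$ are positive and non-increasing, with $\sum_k c(k)=\infty$ and $\sum_k c(k)^2<\infty$.

**Assumption 5.** [Weights] For every $k$, the matrix $[a^i_j(k)]$ is nonnegative, and each of its rows and columns sums to one. Its diagonal entries and its nonzero entries are at least $\eta$, for a fixed $\eta\in(0,1)$.

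Let $E_k=\{(j,i):a^i_j(k)>0\}$, which contains every pair $(i,i)$. Let $E_\infty$ consist of the pairs that belong to infinitely many $E_k$.

**Assumption 6.** [Connectivity] The directed graph on $\{1,\dots,m\}$ with edge set $E_\infty$ is strongly connected. There is an integer $T\ge1$ such that each edge of $E_\infty$ belongs to at least one of any $T$ consecutive sets $E_k$.

### C. Statement of the main results

We prove the two theorems of [1].

**Theorem 1.** [Dual optimality] *Under Assumptions 1–6, there is $\lambda^*\in\Lambda^*$ such that $\lambda_i(k)\to\lambda^*$ as $k\to\infty$, for every $i$.*

**Theorem 2.** [Primal optimality] *Under Assumptions 1–6, $\operatorname{dist}(\hat x(k),X^*)\to0$ as $k\to\infty$.*

### D. Proof of the main results

For $\lambda\ge0$, define

$$
J(k,\lambda)=\sum_{i=1}^m\|\lambda_i(k)-\lambda\|^2,\qquad
\Delta(k,\lambda)=L(x(k+1),\lambda)-\varphi(\lambda_1(k)).
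$$

The central quantity is the largest distance between an agent's new multiplier and a multiplier it has just used:

$$
u(k)=\max_{(j,i)\in E_k}\|\lambda_i(k+1)-\lambda_j(k)\|.
$$

**Lemma 1.** *Under Assumptions 5 and 6, for all $i$ and all $k\ge T$,*

$$
\|\lambda_i(k)-\lambda_1(k)\|\le 2m\sum_{r=k-T}^{k-1}u(r).
$$

*Proof.* Since $(i,i)\in E_r$, every multiplier moves by at most $u(r)$ at iteration $r$. Given $(j,i)\in E_\infty$, choose $t\in\{k-T,\dots,k-1\}$ with $(j,i)\in E_t$. Then

$$
\begin{aligned}
\|\lambda_i(k)-\lambda_j(k)\|&\le\|\lambda_i(k)-\lambda_i(t+1)\|+\|\lambda_i(t+1)-\lambda_j(t)\|+\|\lambda_j(t)-\lambda_j(k)\|\\
&\le 2\sum_{r=t}^{k-1}u(r).
\end{aligned}
$$

Every agent is joined to agent 1 by a path of fewer than $m$ such edges. ∎

**Lemma 2.** *Let Assumptions 1, 2, 5 and 6 hold, let the $c(k)$ be positive, and put $\gamma=8m^4G^2(T+1)^2/\eta$. For all $\lambda\ge0$ and $N\ge K\ge T$,*

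$$
\begin{aligned}
J(N,\lambda)&+\sum_{k=K}^{N-1}\Big(\frac\eta2u(k)^2+2c(k)\Delta(k,\lambda)\Big)\\
&\le J(K,\lambda)+\frac\eta2\sum_{r=K-T}^{K-1}u(r)^2+\gamma\sum_{k=K}^{N-1}c(k)^2 .
\end{aligned} \tag{5}
$$

*Proof.* Fix $k\ge T$ and write $d_i=g_i(x_i(k+1))$. The functions $\|\mu-\ell_i(k)\|^2$ and $\sum_j a^i_j(k)\|\mu-\lambda_j(k)\|^2$ of $\mu$ differ by a constant. Hence (3) says that $\lambda_i(k+1)$ minimizes

$$
h_i(\mu)=\sum_{j=1}^m a^i_j(k)\|\mu-\lambda_j(k)\|^2-2c(k)\,d_i^\top\mu
$$

over $\mathbb R^p_+$. This quadratic has Hessian $2I$, so first-order optimality gives

$$
h_i(\lambda_i(k+1))+\|\lambda_i(k+1)-\lambda\|^2\le h_i(\lambda).
$$

Sum over $i$, using $\sum_i a^i_j(k)=1$ on the right and $\sum_{i,j}a^i_j(k)\|\lambda_i(k+1)-\lambda_j(k)\|^2\ge\eta u(k)^2$ on the left. This yields

$$
J(k+1,\lambda)+\eta u(k)^2\le J(k,\lambda)+2c(k)\sum_{i=1}^m d_i^\top(\lambda_i(k+1)-\lambda). \tag{6}
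$$

By (1), $\ell_i(k)$ is a convex combination of the $\lambda_j(k)$ with $(j,i)\in E_k$. It therefore lies within $u(k)$ of $\lambda_i(k+1)$, and its distance from $\lambda_1(k)$ obeys the bound of Lemma 1. By (2), $\varphi_i(\ell_i(k))=L_i(x_i(k+1),\ell_i(k))$. Since $\|d_i\|\le G$ and $\varphi_i$ is $G$-Lipschitz,

$$
\begin{aligned}
d_i^\top(\lambda_i(k+1)-\lambda)&=d_i^\top(\lambda_i(k+1)-\ell_i(k))+\varphi_i(\ell_i(k))-L_i(x_i(k+1),\lambda)\\
&\le 2mG\sum_{r=k-T}^{k}u(r)+\varphi_i(\lambda_1(k))-L_i(x_i(k+1),\lambda).
\end{aligned}
$$

Substituting in (6) and applying Young's inequality to each product $c(k)u(r)$, we obtain

$$
\begin{aligned}
J(k+1,\lambda)+\eta u(k)^2+2c(k)\Delta(k,\lambda)
&\le J(k,\lambda)+4m^2G\sum_{r=k-T}^{k}c(k)u(r)\\
&\le J(k,\lambda)+\frac{\eta}{2(T+1)}\sum_{r=k-T}^{k}u(r)^2+\gamma c(k)^2 .
\end{aligned}
$$

Now sum over $k=K,\dots,N-1$. Each $u(r)^2$ occurs at most $T+1$ times on the right, so these terms total at most $\frac\eta2\sum_{r=K-T}^{N-1}u(r)^2$. Moving those with $r\ge K$ to the left gives (5). ∎

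*Proof of Theorem 1.* For every $\lambda\in\Lambda^*$ we have $L(x(k+1),\lambda)\ge\varphi(\lambda)=\varphi^*$, and hence

$$
\Delta(k,\lambda)\ge\varphi^*-\varphi(\lambda_1(k))\ge0. \tag{7}
$$

Take one such $\lambda$ and $K=T$ in (5). The right-hand side is bounded in $N$, and all terms on the left are nonnegative. Therefore the multipliers are bounded, $u(k)\to0$, and

$$
\sum_k c(k)\big(\varphi^*-\varphi(\lambda_1(k))\big)<\infty .
$$

Since $\sum_k c(k)=\infty$, there are indices $K_s\to\infty$ along which $\varphi(\lambda_1(K_s))\to\varphi^*$. By boundedness we may also assume that $\lambda_1(K_s)$ converges to some $\lambda^*\ge0$. Continuity of $\varphi$ gives $\lambda^*\in\Lambda^*$, and Lemma 1 gives $J(K_s,\lambda^*)\to0$. Applying (5) and (7) again, now with $\lambda=\lambda^*$ and $K=K_s$, we get

$$
\sup_{N\ge K_s}J(N,\lambda^*)\le J(K_s,\lambda^*)+\frac\eta2\sum_{r=K_s-T}^{K_s-1}u(r)^2+\gamma\sum_{k\ge K_s}c(k)^2 .
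$$

The right-hand side tends to zero as $s\to\infty$. ∎

*Proof of Theorem 2.* Fix any $\lambda\ge0$. By weak duality, $\Delta(k,\lambda)\ge L(x(k+1),\lambda)-f^*$. Use (4), the convexity of $L(\cdot,\lambda)$, and (5) with $K=T$. For $N\ge T$ they give

$$
L(\hat x(N),\lambda)-f^*\le\frac{\sum_{k<N}c(k)\big(L(x(k+1),\lambda)-f^*\big)}{\sum_{k<N}c(k)}\le\frac{C(\lambda)+\frac\gamma2\sum_{k<N}c(k)^2}{\sum_{k<N}c(k)}, \tag{8}
$$

where $C(\lambda)$ collects the contribution of the first $T$ iterations and does not depend on $N$. The last expression tends to zero. Hence every cluster point $\bar x$ of $\{\hat x(N)\}\subseteq X$ satisfies

$$
f(\bar x)+\lambda^\top g(\bar x)\le f^*\qquad\text{for all }\lambda\ge0 .
$$

Taking $\lambda=0$ gives $f(\bar x)\le f^*$. Letting each component of $\lambda$ in turn tend to infinity gives $g(\bar x)\le0$. Thus all cluster points lie in $X^*$, and the claim follows because $X$ is compact. ∎

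**Remark 1.** Neither proof uses the monotonicity of $c(k)$. The proof of Theorem 1 uses Assumption 3 only to ensure $\Lambda^*\ne\emptyset$. The proof of Theorem 2 does not use Theorem 1 or any dual optimizer. By (8), Theorem 2 remains true if Assumption 3 is replaced by feasibility of $\mathcal P$, and Assumption 4 by

$$
c(k)>0,\qquad \frac{\sum_{k<N}c(k)^2}{\sum_{k<N}c(k)}\to0 .
$$

This condition forces $\sum_k c(k)=\infty$, and it allows $c(k)=1/\sqrt{k+1}$.

## III. ILLUSTRATIVE EXAMPLE

The dissipation retained in the proof of Lemma 2 splits, for each agent, as

$$
\sum_j a^i_j(k)\|\lambda_i(k+1)-\lambda_j(k)\|^2=\|\lambda_i(k+1)-\ell_i(k)\|^2+\sum_j a^i_j(k)\|\lambda_j(k)-\ell_i(k)\|^2. \tag{9}
$$

The first term on the right is the squared consensus error of [2]. The second is the term lost in Jensen's inequality.

To see why the second term matters, take $m=2$, $p=1$, $X_i=[-1,1]$ and $f_i=g_i=0$. Let each agent give weight $\eta<1/2$ to the other and $1-\eta$ to itself. Then $\lambda_i(k+1)=\ell_i(k)$, so the consensus errors vanish identically, however large the disagreement $\delta(k)=|\lambda_1(k)-\lambda_2(k)|$ may be. An inequality that retains only those errors must get its information about $\delta(k)$ from elsewhere. In contrast, direct computation gives

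$$
u(k)=(1-\eta)\,\delta(k),\qquad J(k,\lambda)-J(k+1,\lambda)=2\eta(1-\eta)\,\delta(k)^2,
$$

and this decrease is exactly the sum of (9) over the two agents.

In this example $\Lambda^*=\mathbb R_+$. Assumption 3 therefore does not imply that $\Lambda^*$ is bounded when affine constraints are present, and the proofs above do not require it to be.

## IV. CONCLUDING REMARKS

Under the assumptions of [1], dual and primal convergence of Algorithm 1 both follow from the single estimate (5). Theorem 1 comes from evaluating it at optimal multipliers, and Theorem 2 from evaluating it at all multipliers. The constant $\gamma$ is polynomial in $m$, $T$ and $1/\eta$, whereas the constants in [2, Lemma 1] involve $\eta^{-(m-1)T}$. We have not tried to optimize it.

The argument uses the fact that all multipliers range over the same set $\mathbb R^p_+$. Whether an equally short treatment exists for agent-dependent sets, as in [4], is left for future work.
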